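# Growth Rates in Modular Concept Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a finite concept class $C$ and ask how the number of queries needed to learn a cross-product of $k$ concepts from $C$ grows with $k$. For equivalence queries there are two possibilities. If $C$ is closed under intersection, the number is $hk+O(1)$, where $h$ is the height of $C$. Otherwise it is $\rho^{k+o(k)}$, where $\rho\ge 2$ is a zero-error capacity that we identify. Both bounds are attained by *every* learner that proposes an inclusion-minimal consistent concept. Thus no algorithm for the components, however good, can improve the growth rate. We also determine the growth rates for subset and membership queries, evaluate $\rho$ for several classes, and show that $\rho$ encodes the Shannon capacity of graphs.

## 1 Introduction

In counterexample-guided synthesis, a learner proposes a candidate, and a verifier either accepts it or returns an input on which it is wrong [16]. This is learning from equivalence queries [2]. The simplest learners propose any candidate that fits the counterexamples, perhaps preferring a minimal one. A learner designed for a particular class can be much faster, because it can choose candidates whose counterexamples are certain to be informative.

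Caulfield and Seshia [8] asked whether such learners can be reused when the target is a cross-product of components. They showed that they can with superset queries, or with membership queries and a positive example. They also constructed particular classes whose products need exponentially many equivalence or subset queries. Their constructions do not say what happens for a given class. Nor do they say whether a good learner for the components retains some of its advantage in the product.

We answer both questions for every finite class. We show that products can be learned from polynomially many equivalence queries only if the class is closed under intersection, and in that case we find the number of queries up to an additive constant. For every other class we find the base of the exponential. Our main result is that the best learner and the worst minimal learner have the same base. This remains true when the components come from different classes over domains of bounded size. Finally, we compute the base in examples. For paths in an acyclic control-flow graph, it is the cyclomatic complexity of the graph.

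The equivalence query complexity of a finite class is characterized, up to a factor logarithmic in its size, by the strong consistency dimension [6] (see also [3, 9]). These results do not describe how the dimension behaves under products, and the example below shows that the query complexity of one component does not predict it. Products of intervals were studied in [5, 10]. The capacity in our answer is of a known kind. It is a variant of Sperner capacity [7, 12] and of the asymptotic induced matching number [4], which is studied for matrices under the name *mimsup* in [13]. Our contribution is the proof that it governs query learning.

### 1.1 A Motivating Example

Suppose a module has standard features $1,\dots,n$ and alternative features $1',\dots,n'$, where $n\ge2$. Its default configuration is $c_0=\{1,\dots,n\}$. Each class below consists of $c_0$ and one variant for each $a\in\{1,\dots,n\}$.

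| Class | Variant | Queries for one module | Queries for $k$ modules |
|---|---|---|---|
| Add | $c_0\cup\{a'\}$ | 2 | $k+O(1)$ |
| Delete | $c_0\setminus\{a\}$ | 2 | $2^{k+o(k)}$ |
| Swap | $(c_0\setminus\{a\})\cup\{a'\}$ | 2 | $(n+1)^{k+o(k)}$ |

The three classes have the same size and the same optimal learner: query $c_0$ and read $a$ from the counterexample. The last column, which follows from our results, shows that their products are very different. For Swap there are only $(n+1)^k$ possible targets, so no learner has a better growth rate than exhaustive search.

## 2 Notation

A class $C$ is a family of subsets of a finite set $X$, at least one of them nonempty. Following [8], we write
$$C_1\boxtimes\dots\boxtimes C_k:=\{c_1\times\dots\times c_k \mid c_i\in C_i\},$$
and $C^k$ when all the classes equal $C$. The target is $c^*$.

An equivalence query $g$ is accepted if $g=c^*$. Otherwise the oracle returns a *positive* counterexample from $c^*\setminus g$ or a *negative* one from $g\setminus c^*$. A subset query $g$ is accepted if $g\subseteq c^*$, and otherwise receives a negative counterexample. As in [8], $g$ must belong to the class being learned. A membership query asks whether a point lies in $c^*$.

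We write $\#EQ(C)$, $\#Sub(C)$ and $\#Mem(C)$ for the optimal worst-case numbers of queries. Learners are deterministic and computationally unbounded. For equivalence and subset queries we require the last query to be the target, which changes the counts by at most one.

For $P\subseteq X$, let $\mathrm{Min}(C,P)$ be the set of inclusion-minimal concepts among those that contain $P$.

**Definition 1.** A *staircase* of $C$ over $P$ is a nonempty sequence $(h_1,x_1),\dots,(h_t,x_t)$ such that
$$h_a\in\mathrm{Min}(C,P),\qquad x_a\in h_a,\qquad x_a\notin h_b\ \text{ whenever } a<b .$$
Let $\ell(C)$ be the greatest length of a staircase of $C$ over any set $P$, and let
$$\rho(C):=\sup_{j\ge1}\ \ell(C^j)^{1/j}.$$

The concepts in a staircase are distinct and nonempty. In particular $1\le\rho(C)\le|C|$, and a class with a staircase over $\emptyset$ does not contain $\emptyset$.

Our question is the following.

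> Given $C$ and a type of query, how does the cost of learning $C^k$ grow with $k$, and which learners attain that growth?

We use the following facts about products throughout.

**Observation 1.** A nonempty product is contained in another product exactly when the containment holds in each factor. Let $P$ be a set of tuples with projections $P_1,\dots,P_k$. Every product that contains $P$ contains $\prod P_i$. Hence, if $P\neq\emptyset$ or no $C_i$ contains $\emptyset$, the members of $\mathrm{Min}(C_1\boxtimes\dots\boxtimes C_k,P)$ are exactly the products $\prod h_i$ with $h_i\in\mathrm{Min}(C_i,P_i)$.

## 3 Learning From Minimal Hypotheses

This section gives the upper bound. A concept is *consistent* if it contains all positive counterexamples received so far and none of the negative ones. A *minimal learner* is any implementation of Algorithm 1. Its choices may be made adversarially.

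**Proposition 1.** *Let $B=C_1\boxtimes\dots\boxtimes C_k$, where $C_i$ has domain $X_i$. Every minimal learner learns $B$ with at most $(1+\sum_i|X_i|)\,\ell(B)$ equivalence queries.*

*Proof.* Let $P$ be the current set of positive counterexamples. A concept that lies between $P$ and a consistent concept is itself consistent, so the next query belongs to $\mathrm{Min}(B,P)$.

That query contains $\prod P_i$, so a positive counterexample to it enlarges some projection $P_i$. The run therefore splits into at most $1+\sum_i|X_i|$ stretches on which $P$ is constant.

Let $h_1,\dots,h_t$ be the queries in one stretch. Each $h_a$ with $a<t$ receives a negative counterexample $x_a\in h_a$, which all later queries avoid. If $h_t\ne\emptyset$, any $x_t\in h_t$ completes a staircase, so $t\le\ell(B)$. If $h_t=\emptyset$, then $\mathrm{Min}(B,P)=\{\emptyset\}$ and $t=1$. ∎

**Algorithm 1: A minimal learner**

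    repeat
        choose any inclusion-minimal consistent concept h
        pose h as an equivalence query
        if h is accepted, return h
        record the counterexample

## 4 A Simple Dichotomy

We next separate linear growth from exponential growth.

**Proposition 2.** *If $C$ is not closed under intersection, then $\#EQ(C^k)\ge2^k$.*

*Proof.* Take $c,c'\in C$ with $P:=c\cap c'\notin C$. These concepts are distinct and nonempty, so the set $W$ of products with all factors in $\{c,c'\}$ has $2^k$ members.

Consider a query $g$. If $g\not\supseteq P^k$, a point of $P^k\setminus g$ is a positive counterexample for every target in $W$.

Otherwise $g$ is nonempty, since $P=\emptyset$ implies $\emptyset\notin C$. So $g=\prod g_i$ with $g_i\supseteq P$, and $g_i\neq P$ because $P\notin C$. Choose $y_i\in g_i\setminus P$. Each $y_i$ lies in at most one of $c$ and $c'$. Hence $(y_1,\dots,y_k)$ is a negative counterexample for all but at most one target in $W$.

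After $2^k-1$ queries have been rejected in this way, some target in $W$ still agrees with every answer. ∎

If $C$ is closed under intersection, the only minimal learner is the familiar closure algorithm [15, 21]. On one component it can be slow. On a chain of concepts, for example, it may climb one step at a time where binary search is available. On a product it is optimal up to an additive constant. The oracle that shows this delays deciding which coordinate is at fault, which is also the central difficulty in learning boxes [5, 10].

The *height* of $C$ is the largest $h$ for which $C$ contains a chain $\emptyset\ne c_0\subsetneq\dots\subsetneq c_h$.

**Proposition 3.** *If $C$ is closed under intersection and has height $h$, then for $k\ge h$,*
$$hk-\tbinom{h+1}{2}+1\ \le\ \#EQ(C^k)\ \le\ hk+2 .$$
*The minimal learner meets the upper bound.*

*Proof.* The class $C^k$ is also closed under intersection. So there is a least consistent concept, and it is contained in the target. The queries of the minimal learner therefore form a strictly increasing chain. Such a chain has at most $hk+1$ nonempty members.

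For the lower bound, fix a chain $c_0\subsetneq\dots\subsetneq c_h$ and points $z_0\in c_0$ and $z_j\in c_j\setminus c_{j-1}$. The oracle keeps a level $\lambda_i$ for each coordinate, initially $0$. Levels never decrease. Its target will be $c_\lambda:=\prod c_{\lambda_i}$ for the final value of $\lambda$.

The oracle works in phases $j=0,\dots,h-1$. When phase $j$ begins, there is one coordinate at each level below $j$, and the other $k-j$ coordinates are at level $j$. While at least two coordinates are at level $j$, it answers a query $g$ as follows, where $e_i$ is the $i$th unit vector.

- Suppose $c_{\lambda+e_i}\not\subseteq g$ for some $i$ at level $j$. The oracle returns a point of $c_{\lambda+e_i}\setminus g$ and raises $\lambda_i$ by one.
- Otherwise $g=\prod g_i$, where $g_i\supseteq c_{j+1}$ if $\lambda_i\ge j$, and $g_i\supseteq c_0$ for all $i$. The oracle returns the point $y\in g$ with $y_i=z_{j+1}$ if $\lambda_i\ge j$, and $y_i=z_0$ otherwise.

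Answers of the first kind are valid positive counterexamples, because levels never decrease. The last coordinate left at level $j$ is never raised again. So $y$ lies outside the final target, and answers of the second kind are valid negative counterexamples.

Phase $j$ rejects at least $k-j-1$ queries. Summing over $j$ and adding the final query gives the bound. ∎

## 5 Minimal Learners Have the Optimal Growth Rate

A long staircase shows that *some* learner is slow. Another learner may avoid it by querying the concepts in a different order, or by querying concepts outside the staircase. For example, Swap has a staircase of length $n+1$: pair each variant with its point $a'$, and end with $(c_0,1)$. The two-query learner begins at the last step.

We show that such shortcuts disappear in a product. The oracle commits to using each concept of the staircase a prescribed number of times, and hides only their arrangement. A query with the wrong counts can be refuted without revealing anything, by minimality. A query with the right counts can be refuted by a point that excludes no other arrangement.

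### 5.1 Products of One Class

The extra factor $E$ in the next proposition absorbs leftover components. It may be omitted.

**Proposition 4.** *Let $D$ have a staircase of length $t$ over $P$. Let $E$ be a class, and assume that $P\ne\emptyset$ or $\emptyset\notin E$. For all nonnegative integers $m_1,\dots,m_t$ with sum $m\ge1$,*
$$\#EQ(D^m\boxtimes E)\ \ge\ \frac{m!}{m_1!\cdots m_t!}.$$
*In particular, $\#EQ(D^m\boxtimes E)\ge t^m/(m+1)^t$.*

*Proof.* Let the staircase be $(h_1,x_1),\dots,(h_t,x_t)$, and fix a nonempty $e\in E$. Let $W$ be the set of words in $\{1,\dots,t\}^m$ in which each letter $a$ occurs $m_a$ times. The possible targets are the distinct concepts
$$c_w:=h_{w_1}\times\dots\times h_{w_m}\times e,\qquad w\in W.$$
For each query $g$ we define one point $y(g)$ that is a valid counterexample for every target $c_w\ne g$. If $g$ is nonempty, write $g=g_1\times\dots\times g_m\times g'$.

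*Case 1: $g$ is empty, or some $g_i$ does not contain $P$.* If $P$ were empty, neither $D$ nor $E$ would contain $\emptyset$, and this case could not occur. So $P\neq\emptyset$, and we may take $y(g)\in(P^m\times e)\setminus g$. This point lies in every $c_w$.

*Case 2: Case 1 fails, and some $h_a$ occurs fewer than $m_a$ times among $g_1,\dots,g_m$.* Fix such an $a$. If $g_i\ne h_a$, then $g_i\not\subseteq h_a$, because $g_i$ contains $P$ and $h_a\in\mathrm{Min}(D,P)$. So we may choose $y(g)\in g$ whose $i$th coordinate lies outside $h_a$ whenever $g_i\neq h_a$.

Every $w\in W$ has $m_a$ positions equal to $a$, and $g_i\ne h_a$ in at least one of them. Hence $y(g)$ lies in no $c_w$.

*Case 3: Cases 1 and 2 fail.* The $h_a$ are distinct and $\sum_a m_a=m$. So there is a word $v\in W$ with $g_i=h_{v_i}$ for all $i$. Let $y(g):=(x_{v_1},\dots,x_{v_m},y')$ for any $y'\in g'$. Then $y(g)\in g$.

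Suppose $y(g)\in c_w$. Then $x_{v_i}\in h_{w_i}$, and so $w_i\le v_i$, for every $i$. The words $w$ and $v$ have the same sum, so $w=v$. Thus $y(g)$ is a negative counterexample for every $c_w$ with $w\neq v$.

This settles the case $g'=e$, where $g=c_v$. If $g'\ne e$, the point $y(g)$ is still valid for every target except possibly $c_v$, and we weaken our requirement to allow this single exception.

In all cases, then, $y(g)$ is a valid counterexample for all but at most one target. Let the oracle return $y(g)$ on each of the first $|W|-1$ queries. Some $c_w$ agrees with all these rejections, so the learner needs at least $|W|$ queries.

Finally, the multinomial coefficients sum to $t^m$, and there are at most $(m+1)^t$ of them. This gives the last claim. ∎

Randomization saves at most a factor of two against this oracle. Choose $w$ uniformly, and return $y(g)$ whenever it is valid. For any fixed random choices of the learner, at most $q$ targets cause a different answer within the first $q$ queries. So the expected number of queries is at least $|W|/2$.

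The equal-sum argument in Case 3 is standard for Sperner capacity (see [7, Appendix A]). Case 2 is what makes the bound hold for learners that query concepts outside the staircase.

**Theorem 1.** *For every class $C$,*
$$\lim_{k\to\infty}\#EQ(C^k)^{1/k}=\rho(C),$$
*and every minimal learner uses at most $(k|X|+1)\,\rho(C)^k$ queries. Moreover, $\rho(C)=1$ if $C$ is closed under intersection, and $\rho(C)\ge2$ otherwise.*

*Proof.* The upper bound follows from Proposition 1, since $\ell(C^k)\le\rho(C)^k$.

For the lower bound, fix $j$ and a staircase of $D:=C^j$ of length $t=\ell(C^j)$ over a set $P$. For $k\ge j$, write $C^k=D^m\boxtimes E$ with $m=\lfloor k/j\rfloor$. If $P=\emptyset$, then $\emptyset\notin C$, so $\emptyset\notin E$. Proposition 4 gives $\#EQ(C^k)\ge t^m/(m+1)^t$. Hence
$$\liminf_{k\to\infty}\#EQ(C^k)^{1/k}\ge\ell(C^j)^{1/j}.$$
Now take the supremum over $j$. The last statement follows from Propositions 2 and 3. ∎

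### 5.2 Products of Different Classes

When the components differ there need not be a growth rate, but minimal learners are still optimal in the same sense.

**Theorem 2.** *For every $n$ and $\epsilon>0$, the following holds for all sufficiently large $k$. If $B$ is a product of $k$ classes, each with a domain of size at most $n$, then every minimal learner for $B$ uses at most $2^{\epsilon k}\,\#EQ(B)$ queries.*

*Proof.* We may assume that all domains are $\{1,\dots,n\}$, so that there are finitely many possible component classes.

We first note that deleting one component shortens a staircase by a factor of at most $n2^n$. Group the steps $(h,x)$ by their factor and coordinate in that component, and keep the largest group. Within a group, that component never witnesses $x_a\notin h_b$. By Observation 1, dropping it leaves a staircase over the projection of $P$.

Since $\epsilon$ is arbitrary, Proposition 1 reduces the theorem to the inequality $\ell(B)\le2^{\epsilon k}\#EQ(B)$. Suppose this fails for products $B_1,B_2,\dots$ with $k_r\to\infty$ components. Passing to a subsequence, we may assume that:

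- $\ell(B_r)^{1/k_r}$ converges to some $\beta\ge1$;
- for each class $C$, the fraction of components of $B_r$ equal to $C$ converges to some $\theta_C$;
- either every $B_r$ contains $\emptyset$, or none does.

Obtain $D_r$ from $B_r$ by deleting the $o(k_r)$ components with $\theta_C=0$. Then $D_r$ has a staircase of length at least $\beta^{k_r}2^{-o(k_r)}$. If the $B_r$ contain $\emptyset$, this staircase is over a nonempty set.

Fix $\delta\in(0,1)$. Choose $r$ so that this staircase has length at least $(\beta-\delta)^{k_r}$, and each $C$ with $\theta_C>0$ occurs fewer than $\theta_Ck_r/(1-\delta)$ times in $D_r$. For all large $s$, we can reorder the components of $B_s$ so that
$$B_s=D_r^{\,m}\boxtimes E,\qquad m=\lfloor(1-\delta)k_s/k_r\rfloor .$$
Proposition 4 applies and gives $\liminf_s\#EQ(B_s)^{1/k_s}\ge(\beta-\delta)^{1-\delta}$. By assumption, the left side is at most $2^{-\epsilon}\beta$. This is a contradiction for small $\delta$. ∎

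## 6 Learning From Subset or Membership Queries

With these queries, the expensive step is obtaining the first positive answer. After that, the components can be examined one at a time, as in [8].

Let $s(C)$ be the greatest length of a staircase of $C\setminus\{\emptyset\}$ over $\emptyset$, and let $\sigma(C):=\sup_j s(C^j)^{1/j}$.

**Theorem 3.** *For every class $C$, $\lim_k\#Sub(C^k)^{1/k}=\sigma(C)$. If $C$ has a least nonempty concept, then $\#Sub(C^k)=O(k)$. Otherwise $\sigma(C)\ge2$.*

*Proof.* Query minimal nonempty concepts that avoid all earlier counterexamples, until one is accepted or none remains. These queries form a staircase, so there are at most $s(C^k)$ of them. If none is accepted, the target is empty.

Suppose $\prod h_i$ is accepted. For each $i$ and each nonempty $c\in C$, query this product with $h_i$ replaced by $c$. The query is accepted exactly when $c\subseteq c_i^*$, so $c_i^*$ is the largest accepted $c$. Thus
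$$\#Sub(C^k)\le\sigma(C)^k+k|C|+1.$$

For the lower bound, apply Proposition 4 to powers of $C\setminus\{\emptyset\}$ with $P=\emptyset$. Case 1 never occurs, so all counterexamples are negative and are valid answers to subset queries. The query $\emptyset$ is always accepted and reveals nothing. The limit now follows as in Theorem 1.

If $C$ has a least nonempty concept, then $s(C^k)=1$. Otherwise two minimal nonempty concepts give a staircase of length two. ∎

For membership queries, the answer follows from the classical analysis of covers of product hypergraphs [17, 20]. We include it for comparison. Let $\tau^*(C)$ be the least total weight of a nonnegative weighting of $X$ that gives every nonempty concept weight at least one. It equals one exactly when the nonempty concepts share a point.

**Proposition 5.** *With $\tau=\tau^*(C)$,*
$$\tau^k-1\ \le\ \#Mem(C^k)\ \le\ k\tau^k\ln|C|+k|X|+1 .$$

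*Proof.* Normalize an optimal weighting and sample each coordinate from it. The resulting point lies in any given nonempty product with probability at least $\tau^{-k}$. By a union bound, some $\lfloor k\tau^k\ln|C|\rfloor+1$ points meet every nonempty product. Query them all. If none is positive, the target is empty. Otherwise, changing one coordinate of a positive point at a time determines the target with $k|X|$ more queries.

By linear programming duality, there is a distribution on nonempty concepts that contains each point with probability at most $1/\tau$. Under its $k$th power, each negative answer excludes mass at most $\tau^{-k}$, and each concept has mass at most $\tau^{-k}$. After fewer than $\tau^k-1$ negative answers, at least two concepts remain. ∎

## 7 Computing the Growth Rate

### 7.1 Classes With a Linear Representation

A *linear representation* of $C$ of dimension $d$ assigns vectors $u_x,v_c\in\mathbb F^d$, over some field $\mathbb F$, so that $x\in c$ exactly when $\langle u_x,v_c\rangle\ne0$. The upper bound below is the rank argument of Haemers [14], which is applied to mimsup in [13].

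**Proposition 6.** *If $C$ has a linear representation of dimension $d$, then $\rho(C)\le d$. If $C$ also has a staircase of length $d$, then*
$$d^k/(k+1)^d\ \le\ \#EQ(C^k)\ \le\ (k|X|+1)\,d^k .$$

*Proof.* Tensor products represent $C^k$ in dimension $d^k$. For a staircase of $C^k$, the matrix $(\langle u_{x_a},v_{h_b}\rangle)_{a,b}$ is triangular with nonzero diagonal. So $\ell(C^k)\le d^k$. Now apply Propositions 1 and 4. ∎

We can now complete the example of Section 1.1.

- Add is closed under intersection and has height one.
- Delete is not closed under intersection, so $\rho\ge2$. It is represented over $\mathbb Q$ by $u_a=(a,1)$, $u_{a'}=0$, $v_{c_0}=(1,0)$ and $v_{c_0\setminus\{b\}}=(1,-b)$. Hence $\rho=2$.
- Swap has $n+1$ concepts and a staircase of length $n+1$, so $\rho=n+1$.

The next example uses the basis paths of McCabe [19].

**Proposition 7.** *Let $(V,A)$ be a directed acyclic graph with distinct entry and exit vertices, in which every vertex lies on a path from entry to exit. Let $C$ consist of the edge sets of these paths. Then $\rho(C)=\sigma(C)=|A|-|V|+2$.*

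*Proof.* Put $d=|A|-|V|+2$. The concepts are nonempty and pairwise incomparable, so $\rho(C)=\sigma(C)$. Choose a default outgoing edge at each vertex other than the exit. This leaves $d-1$ other edges.

Apply flow conservation at the vertices in topological order. It expresses the indicator that a path uses a given edge as an affine function of the indicators of the $d-1$ non-default edges. This is a linear representation of dimension $d$.

For each non-default edge $e$, let $p_e$ be a path through $e$ that uses only default edges after $e$. List the pairs $(p_e,e)$ in decreasing topological order of the tail of $e$. End with the all-default path and any of its edges. Every other non-default edge of $p_e$ has a strictly earlier tail than $e$, so it appears later in the list. The list is therefore a staircase of length $d$. ∎

### 7.2 Mixing Two Classes Is Expensive

The growth rate of $C\boxtimes D$ can be far larger than the product of the two growth rates. Let $L_p$ consist of the sets $\{x\in\mathbb F_p^d\mid\langle x,v\rangle\ne0\}$ with $v\neq0$. The unit vectors give a staircase of length $d$, so $\rho(L_p)=d$ and $\rho(L_p\boxtimes L_p)=d^2$. The next proof uses a set system of the kind introduced by Frankl and Wilson [11] and applied to Shannon capacity by Alon [1].

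**Proposition 8.** $\rho(L_2\boxtimes L_3)\ge d^{\,\Omega(\log d/\log\log d)}$.

*Proof.* Assume $d$ is large. Let $q$ be the largest power of two with $q^{9q}\le d$, so that $q=\Theta(\log d/\log\log d)$. Let $r$ be a power of three with $q<r<3q$.

For each $S\subseteq\{1,\dots,q^3\}$ of size $qr-1$, let $u_S\in\mathbb F_2^d$ indicate the $(q-1)$-subsets of $S$. Let $u'_S\in\mathbb F_3^d$ indicate its $(r-1)$-subsets. At most $(q^3)^{3q}\le d$ coordinates are needed. Then
$$\langle u_S,u_T\rangle=\tbinom{|S\cap T|}{q-1}\bmod 2,\qquad \langle u'_S,u'_T\rangle=\tbinom{|S\cap T|}{r-1}\bmod 3 .$$
By Lucas's theorem, both are nonzero exactly when $|S\cap T|\equiv-1$ modulo both $q$ and $r$. This happens exactly when $S=T$.

So the point $(u_S,u'_S)$ lies in the concept defined by $(u_T,u'_T)$ exactly when $S=T$. All concepts of $L_2\boxtimes L_3$ have the same size and are therefore minimal. We obtain a staircase of length $\binom{q^3}{qr-1}\ge(q/3)^{q^2}$, which proves the bound. ∎

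### 7.3 Shannon Capacity as a Learning Rate

Let $G$ be a simple graph with vertex set $V$. Two words in $V^j$ are *confusable* if their entries are equal or adjacent in every position. Let $\alpha_j$ be the largest number of pairwise non-confusable words, with $\alpha_0=1$. The Shannon capacity of $G$ is $\Theta(G):=\sup_{j\ge1}\alpha_j^{1/j}$ [22].

For $M\ge2$, let $C_{G,M}$ be the class over $V\times\{1,\dots,M\}$ with concepts
$$c_{v,b}:=\{(v,b)\}\cup\{(u,a)\mid u\text{ is adjacent to }v,\ 1\le a\le M\}.$$
The counting in the upper bound below is similar to that in [7, Section V].

**Theorem 4.** $M\,\Theta(G)\ \le\ \rho(C_{G,M})=\sigma(C_{G,M})\ \le\ M\,\Theta(G)+|V|$.

*Proof.* Suppose $c_{v,b}\subseteq c_{u,a}$ with $(v,b)\ne(u,a)$. Then $u$ and $v$ are adjacent. But then $c_{v,b}$ has $M\ge2$ points over $u$, while $c_{u,a}$ has one. So the concepts are pairwise incomparable, and $\rho=\sigma$.

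Take $\alpha_k$ pairwise non-confusable words. For each such word $v$ and each $b\in\{1,\dots,M\}^k$, pair the concept $\prod c_{v_i,b_i}$ with the point $((v_i,b_i))_i$. Each of these points lies in its own concept and in none of the others. So $\ell(C_{G,M}^k)\ge M^k\alpha_k$, which gives the lower bound.

Now take any staircase of $C_{G,M}^k$. Consider a step $(h,x)$ with $h=\prod c_{v_i,b_i}$ and $x_i=(u_i,a_i)$. If $u_i=v_i$, then $a_i=b_i$, and we label coordinate $i$ with the number $b_i$. Otherwise $u_i$ is adjacent to $v_i$, and we label it with the vertex $u_i$.

Fix a vector of labels. Let $J$ be the set of coordinates labelled with numbers, and put $j=|J|$. Suppose that $(h,x)$ precedes $(h',x')$ and that both have these labels.

For $i\notin J$, the vertex $u_i=u'_i$ is adjacent to $v'_i$, so $x_i\in h'_i$. Since $x\notin h'$, some $i\in J$ has $(v_i,b_i)\notin c_{v'_i,b_i}$. Thus $(v_i)_{i\in J}$ and $(v'_i)_{i\in J}$ are not confusable. At most $\alpha_j\le\Theta(G)^j$ steps therefore have these labels. Summing over all label vectors gives
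$$\ell(C_{G,M}^k)\le\sum_{j=0}^k\binom kj M^j\,|V|^{k-j}\,\Theta(G)^j=(M\Theta(G)+|V|)^k .\qquad∎$$

Consequently, any algorithm that approximates these growth rates also approximates Shannon capacities. For the five-cycle, $\Theta(G)=\sqrt5$ [18], so the growth rate lies between $\sqrt5\,M$ and $\sqrt5\,M+5$.

## 8 Conclusion

The table gives the cost of learning $C^k$ for every finite class $C$. Its first row is due to Caulfield and Seshia [8].

| Query | $O(k)$ queries suffice exactly when | Cost otherwise |
|---|---|---|
| Superset | always | – |
| Membership | the nonempty concepts share a point | $\tau^*(C)^{k+o(k)}$ |
| Subset | there is a least nonempty concept | $\sigma(C)^{k+o(k)}$ |
| Equivalence | $C$ is closed under intersection | $\rho(C)^{k+o(k)}$ |

For equivalence queries, every minimal learner is optimal up to an additive constant in the linear case, and up to a factor $2^{o(k)}$ in the exponential case. Under the hypotheses of Proposition 6 this factor is polynomial in $k$. We do not know whether it always is. Propositions 2 and 4 also hold for infinite classes, but Proposition 1 uses finiteness, and we leave the possible growth rates of infinite classes open.
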